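# The Optimal Conflict-Risk Exponent, up to an Additive Constant, for a Multicopter Avoiding a Faster Non-Intercepting Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multicopters share low airspace with objects that may be faster than they are. Quan, Fu and Cai proved that one slower obstacle can be avoided, and used a chasing obstacle to show that the speed condition is necessary. This paper determines how far that condition can be relaxed when the obstacle follows an arbitrary unknown path but does not react to the multicopter. There is one obstacle in otherwise empty $d$-dimensional space, $d\ge2$, and its speed limit is $\Lambda>1$ times that of the multicopter. The multicopter measures it exactly and may randomize. Let $r$ be the ratio of the conflict distance to the initial distance. The least worst-case probability of a conflict is shown to be $r^{\alpha+o(1)}$ as $r\to0$, and never less than $r^\alpha$. For every $\Lambda>1$,
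$$\alpha=(d-1)\frac{\Lambda+1}{\Lambda-1}+O_d(1),$$
and for $\Lambda\ge2$,
$$\alpha=d-1+\Theta_d(\Lambda^{-2/3}).$$
Two explicit controllers give the upper bounds on the risk. Two random obstacle motions give lower bounds that hold for every controller.

## I. Introduction

### A. Background

Formal guarantees of collision avoidance usually require the vehicle to be faster than the obstacle. In [1], a saturated force field keeps a multicopter with speed limit $v_{\rm m}$ out of conflict with one obstacle whose speed limit is $v_{\rm o}<v_{\rm m}$. Remark 6 of [1] justifies this condition with an obstacle that chases the multicopter. The same remark explains that the obstacles of interest do not try to intercept, although their paths are unknown and unpredictable.

This distinction does not help a deterministic controller, because a chase can be computed in advance and flown blindly. It does help a controller that uses private random numbers. The question is how small such a controller can make the probability of a conflict when $v_{\rm o}>v_{\rm m}$.

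### B. Existing Results

The related work falls into four groups.

- **Deterministic avoidance.** The framework of [1] has been extended to communication uncertainty [2] and to cooperative fleets [3]. Other guarantees restrict the obstacle motion [4], or only require the vehicle to be at rest if it is hit [5].
- **Search with two blind players.** In Isaacs' princess and monster game [6], neither player sees the other. Gal [7] showed that the capture rate is then governed by the volume swept per unit time. In the present notation this corresponds to the exponent $d-1$. A discrete relative is studied in [8].
- **Evaders that see the searcher.** Such games have been studied on graphs [9]. On a lattice with randomly walking predators, a short sighting range changes the power of the predator density that governs survival [10]. Evasion from a pursuer with limited sensing is treated as an optimal control problem in [11].
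- **Unpredictable paths.** Paths of bounded speed that are hard to predict at all scales were constructed in [12], [13], and their limits were found in [14]. There the observer only guesses a future position.

To our knowledge, no published work determines the risk exponent for an informed vehicle facing a faster blind obstacle in continuous space.

### C. Proposed Method

The multicopter first takes one random step, so that its position has a bounded density. It then follows a vector field that expands volume near the obstacle. Whichever path the obstacle takes, it finds little probability mass nearby. This use of volume is familiar from data-rate theorems [15].

The first field reflects the obstacle's velocity in the line of sight. The same reflection is used for Brownian motions under the name *perverse coupling* [16]. The second field predicts the obstacle's course at each distance scale and steers away from it. Its analysis uses the square-function estimate of Dorronsoro and Jones [17], [18].

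For the lower bounds, the first obstacle flies at full speed with a diffusing heading and keeps a running guess of its distance to the multicopter. A Lyapunov-like function grows in expectation against every controller. The second obstacle superposes random motions on all time scales, an idea taken from [12], [13]. A change of variables then removes the multicopter's response from the estimate.

### D. Contributions

Let $\Lambda=v_{\rm o}/v_{\rm m}>1$ and
$$a=(d-1)\frac{\Lambda+1}{\Lambda-1}.\tag{1}$$
For one non-reacting, exactly measured obstacle in empty space, Theorem 3 shows that the optimal risk exponent $\alpha$ exists and satisfies
$$\max\{a,\;d-1+2^{-26}\Lambda^{-2/3}\}\le\alpha\le a+C_d\Lambda^{-2/3}.\tag{2}$$
Here $C_d$ depends only on $d$. This has three consequences.

1. The reflection law has the optimal exponent up to an additive constant, although that exponent diverges as $\Lambda\to1$.
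2. Repulsion along the line of sight, after the same random step, attains at most about half the optimal exponent as $\Lambda\to1$.
3. For fast obstacles, the best gain over the swept-volume exponent $d-1$ has order exactly $\Lambda^{-2/3}$.

The constants are not optimized, and the exact value of $\alpha$ at a fixed $\Lambda$ is not determined.

## II. Problem Formulation

### A. Control Model

As in [1], the multicopter obeys
$$\dot{\mathbf p}=\mathbf v,\qquad \dot{\mathbf v}=-l(\mathbf v-\mathbf v_{\rm c}),\qquad\|\mathbf v_{\rm c}\|\le v_{\rm m}.$$
Its filtered position $\boldsymbol\xi=\mathbf p+\mathbf v/l$ satisfies $\dot{\boldsymbol\xi}=\mathbf v_{\rm c}$. The obstacle's filtered position $\boldsymbol\xi_{\rm o}$ is restricted only by $\|\dot{\boldsymbol\xi}_{\rm o}\|\le v_{\rm o}$. All vectors lie in $\mathbb R^d$, $d\ge2$. The altitude hold mode of [1] is the case $d=2$.

### B. Conflicts and Encounters

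Let $r_{\rm s}$, $r_{\rm o}$ and $r_{\rm a}>r_{\rm s}+r_{\rm o}$ be the safety, obstacle and avoidance radii. Following [1], a *conflict* means $\|\boldsymbol\xi-\boldsymbol\xi_{\rm o}\|\le r_{\rm s}+r_{\rm o}$. All results below concern conflicts in this sense.

Take $r_{\rm a}$ as the unit of length and $r_{\rm a}/v_{\rm m}$ as the unit of time. Write $\mathbf x$ and $\mathbf y$ for the filtered positions of the obstacle and the multicopter, and put
$$\mathbf z=\mathbf y-\mathbf x,\qquad\rho=\|\mathbf z\|,\qquad\mathbf n=\mathbf z/\rho,\qquad r=\frac{r_{\rm s}+r_{\rm o}}{r_{\rm a}},\qquad\lambda=\Lambda^{2/3}.$$
Then $\|\dot{\mathbf x}\|\le\Lambda$, $\|\dot{\mathbf y}\|\le1$, and a conflict means $\rho\le r$. An *encounter* starts at $\rho=1$ and ends when $\rho$ reaches $r$ or $2$. In the first case it is *lost*.

### C. Minimum Risk Problem

**Assumption 1.** The obstacle follows an arbitrary $\Lambda$-Lipschitz path $\mathbf x$, where $\Lambda>1$. The path may depend on the design of the controller and on the initial state, but not on the controller's random numbers.

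**Assumption 2.** A controller is a measurable map from its random numbers and $\mathbf x$ to a $1$-Lipschitz path $\mathbf y$ with the given initial point. The restriction of $\mathbf y$ to $[0,t]$ depends on $\mathbf x$ only through its restriction to $[0,t]$. In particular, feedback from exact current values of $\mathbf x$ and $\dot{\mathbf x}$ is allowed.

**Assumption 3.** The airspace is otherwise empty, and $\rho(0)=1$.

**Minimum Risk Problem.** For $0<r<1$, estimate
$$Q(r)=\inf_{\text{controllers}}\ \sup_{\mathbf x}\ \Pr\{\rho(t)\le r\text{ for some }t\ge0\}.$$
Let $q(r)$ be the same minimax value for the probability of losing the first encounter.

**Remark 1.** Every deterministic controller has risk one. In successive intervals of length $r/\Lambda$, let the obstacle fly at full speed toward the position that $\mathbf y$ has at the start of the interval. Until a conflict occurs, each interval reduces $\rho$ by at least $r(1-1/\Lambda)$. For a deterministic controller this path is fixed in advance.

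**Proposition 1.** Under Assumptions 1–3:

(i) The limit $\alpha=\lim_{r\to0}\ln Q(r)/\ln r$ exists in $[0,\infty]$ and is nonincreasing in $\Lambda$. Moreover, $Q(r)\ge r^\alpha$ for all $r\in(0,1)$.

(ii) $q(r)\le Q(r)\le\sum_{j\ge0}q(2^{-j}r)$.

*Proof.* See Appendix A. □

## III. Preliminaries

### A. Volume Expansion

Let $r\le1/4$. Both controllers treat an encounter in two phases.

1. For a time $t_0=1/(2(\Lambda+1))$, apply a constant command drawn uniformly from the unit ball. During this phase $1/2\le\rho\le3/2$.
2. Restart the clock at zero, and apply $\dot{\mathbf y}=\mathbf b(t,\mathbf z)$ until the encounter ends.

The field $\mathbf b$ depends on the obstacle's path so far, but not on the random step. It satisfies $\|\mathbf b\|\le1$ and is measurable in $t$. It is smooth in $\mathbf z\ne\mathbf0$, with derivatives bounded on compact sets uniformly in $t$.

**Lemma 1.** Fix $\mathbf x$. Suppose that a measurable function $J$ satisfies
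$$\int_0^t\operatorname{div}\mathbf b(s,\mathbf z(s))\,ds\ge J(t)$$
for every solution of $\dot{\mathbf z}=\mathbf b-\dot{\mathbf x}$ with $\rho(0)\ge1/2$, $r<\rho<2$ on $[0,t]$, and $\rho(t)\le2r$. Then the encounter is lost with probability at most
$$4^d(\Lambda+1)^{d+1}r^{d-1}\int_0^\infty e^{-J(t)}dt.\tag{3}$$

*Proof.* After the first phase, $\mathbf z$ is uniform on a ball of radius $t_0$. By Liouville's formula, the flow of the second phase has Jacobian $\exp\int\operatorname{div}\mathbf b$. The flow is injective. Hence the probability that the encounter is still running at time $t$ with $\rho(t)\le2r$ is at most $(2r/t_0)^de^{-J(t)}$.

A lost encounter spends at least $r/(\Lambda+1)$ time units of its second phase in $r<\rho\le2r$. Integrating over $t$ and dividing by this duration gives (3). □

### B. Flatness of Lipschitz Paths

Let $I_k(t)$ be the dyadic interval of length $2^{-k}$ containing $t$. The *chord* of $\mathbf x$ on an interval is the affine function of time that agrees with $\mathbf x$ at both ends. Let $\beta_k(t)$ be $2^k$ times the largest distance between $\mathbf x$ and its chord on $I_k(t)$.

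The next lemma is a known estimate [17], [18], in the exponential form associated with John and Nirenberg [19]. A proof is included to fix the constants.

**Lemma 2.** If $\mathbf x$ is $\Lambda$-Lipschitz on $[0,1]$, then
$$\int_0^1\exp\Big(\frac1{6\Lambda^2}\sum_{k\ge0}\beta_k(t)^2\Big)dt\le2.$$

*Proof.* See Appendix B. □

## IV. Obstacle Avoidance Control

### A. Controller Design

**(1) Reflection law.** For $0<\delta<1$, put $\mu=(1-\delta)/\Lambda$ and
$$\mathbf b=\mu(2\mathbf n\mathbf n^{\rm T}-\mathbf I)\dot{\mathbf x}+\delta\mathbf n.\tag{4}$$
Up to the factor $\mu$, the multicopter copies the obstacle's motion along the line of sight and opposes its motion across that line. Clearly $\|\mathbf b\|\le1$.

**(2) Predictive law.** For $j\in\mathbb Z$, let $\tau_j(t)$ be the least $\tau\in(0,t]$ with $\|\mathbf x(t)-\mathbf x(t-\tau)\|=2^{-j}$. Define
$$\mathbf e_j=2^j\big(\mathbf x(t)-\mathbf x(t-\tau_j)\big),\qquad w_j=2^{12+j}\lambda\tau_j,$$
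$$F_j=\sqrt{\|\mathbf n-\mathbf e_j\|^2+w_j^2},\qquad\mathbf g_j=\frac{(\mathbf e_j^{\rm T}\mathbf n)\mathbf n-\mathbf e_j}{F_j}.$$
If $\tau_j$ does not exist, set $\mathbf g_j=\mathbf0$. The unit vector $\mathbf e_j$ is the predicted course at scale $2^{-j}$, and $w_j$ is the angular tolerance of the prediction.

Choose a smooth nonnegative partition of unity $(\chi_j)$ on $(0,\infty)$ such that $\chi_j(\rho)>0$ only if $\rho/4\le2^{-j}\le\rho$. Call $j$ *active* if $\chi_j(\rho)>0$. The law is
$$\mathbf b=\tfrac23\mathbf n+\tfrac13\sum_j\chi_j(\rho)\mathbf g_j.\tag{5}$$
Since $\|\mathbf g_j\|\le1$ and $w_j\ge2^{12}\lambda/\Lambda$, this field meets the requirements of Section III-A. It has two further properties.

- Property (i). Always $\operatorname{div}\mathbf b\ge1/(3\rho)$.
- Property (ii). If $\tau_j$ exists and $\|\mathbf n-\mathbf e_j\|\le w_j\le w$ for every active $j$, then $\operatorname{div}\mathbf b\ge1/(9\rho w)$.

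To check them, put $c=\mathbf e_j^{\rm T}\mathbf n$ and $s=\|\mathbf n-\mathbf e_j\|$. Then $c=1-s^2/2$, $1-c^2\le s^2$ and $s\le\min\{2,F_j\}$. Therefore
$$\rho\operatorname{div}\mathbf g_j=\frac{(d-1)c}{F_j}-\frac{1-c^2}{F_j^3}\ge\frac{w_j^2}{F_j^3}-(d-1).$$
Also $\rho\operatorname{div}\mathbf n=d-1$, and the derivatives of $\chi_j$ do not contribute because $\mathbf g_j\perp\mathbf n$. Both properties follow, using $w_j^2/F_j^3\ge1/(3w_j)$ when $s\le w_j$.

### B. Risk Analysis

Call a level $k\ge0$ *good at time $t$* if $2^{-k}\ge r$, $\beta_k(t)\le\lambda$, and $t$ lies in the right half of $I_k(t)$.

**Lemma 3.** Use (5), and suppose that the encounter is running at time $t$ with $\rho(t)\le2r$. If $k$ is good at $t$ and $\ell=2^{-k}$, then
$$\operatorname{div}\mathbf b(s,\mathbf z(s))\ge\frac{2^{-18}}{\lambda\ell}\qquad\text{for }t-\frac\ell8\le s\le t-\frac\ell{16}.$$

*Proof.* See Appendix C. □

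**Theorem 1.** Under Assumptions 1–3, let $r\le1/4$. The following hold for every obstacle path.

(i) The reflection law loses an encounter with probability at most
$$\frac{8(\Lambda+1)^{d+1}}{\delta}(4r)^{a_\delta},\qquad a_\delta=(d-1)\frac{\Lambda+1-\delta}{\Lambda-1+\delta}.$$

(ii) The predictive law loses an encounter with probability at most $C(d,\Lambda)\,r^{\,d-1+2^{-26}\Lambda^{-2/3}}$.

*Proof.* (i) Direct differentiation gives
$$\operatorname{div}\mathbf b=\frac{d-1}{\rho}\big(2\mu\,\mathbf n^{\rm T}\dot{\mathbf x}+\delta\big),\qquad\dot\rho=\delta-(1-\mu)\mathbf n^{\rm T}\dot{\mathbf x}.$$
Put $\gamma=2(d-1)\mu/(1-\mu)$. Eliminating $\mathbf n^{\rm T}\dot{\mathbf x}$ and using $\rho\le2$,
$$\operatorname{div}\mathbf b=-\gamma\frac{\dot\rho}{\rho}+\frac{(\gamma+d-1)\delta}{\rho}\ge-\gamma\frac{\dot\rho}\rho+\frac\delta2.$$
So Lemma 1 applies with $J(t)=\gamma\ln(1/(4r))+\delta t/2$. Since $d-1+\gamma=a_\delta$, the bound follows.

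(ii) Let $K=\lfloor\log_2(1/r)\rfloor$, and let $G(t)$ count the good levels among $0,\dots,K-1$. The time windows in Lemma 3 have disjoint interiors, and each contributes at least $2^{-22}/\lambda$ to $\int\operatorname{div}\mathbf b$. Property (i) gives $\operatorname{div}\mathbf b\ge1/6$ throughout. Averaging these two bounds, we may take
$$J(t)=2^{-23}G(t)/\lambda+t/12.$$

Consider an interval $[i,i+1)$ with integer $i\ge0$. Note that $\lambda^2/\Lambda^2=1/\lambda$. By Lemma 2, the times at which at least $K/8$ levels have $\beta_k>\lambda$ have measure at most $2e^{-K/(48\lambda)}$. By Hoeffding's inequality for binary digits, the times that lie in a right half at no more than $K/4$ of the $K$ levels have measure at most $e^{-K/8}$. At all other times $G\ge K/8$. Hence
$$\int_i^{i+1}e^{-J(t)}dt\le4e^{-i/12}e^{-2^{-26}K/\lambda}\le4e^{-i/12}(2r)^{2^{-26}/\lambda}.$$
Sum over $i$ and apply Lemma 1. □

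For example, with $d=2$, $\Lambda=1.2$, $r=0.05$ and $\delta=0.02$, the bound in (i) is below $6\times10^{-4}$.

**Remark 2.** The repulsive term in [1] is parallel to $\mathbf n$. No field $\mathbf b$ parallel to $\mathbf n$ can match (4).

Let the obstacle fly straight at full speed toward the initial position of $\mathbf y$. Split $\mathbf z=(z_1,\mathbf z_\perp)$ along and across its course. After the random step, $1/2\le z_1\le1$. While $z_1>0$,
$$\dot z_1\le-(\Lambda-1),\qquad\frac{d}{dt}\ln\|\mathbf z_\perp\|\le\frac1{z_1}.$$
By the time $z_1=r/2$, the norm $\|\mathbf z_\perp\|$ has grown by a factor of at most $(2/r)^{1/(\Lambda-1)}$. So the encounter is lost whenever the random step leaves $\|\mathbf z_\perp\|\le(r/2)^{\Lambda/(\Lambda-1)}$. The exponent of such a law is therefore at most $(d-1)\Lambda/(\Lambda-1)=a\Lambda/(\Lambda+1)$.

### C. Extension to Waypoint Flight

Between encounters the multicopter may follow the saturated attraction to the waypoint used in [1]. It starts a new encounter, with fresh random numbers, whenever $\rho$ returns to $1$. Conditional on the earlier random numbers, the remaining obstacle path is fixed, so Theorem 1 applies to each encounter.

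At most $1+(\Lambda+1)T/2$ encounters start in $[0,T]$. The probability of a conflict by time $T$ is at most this number times the bound of Theorem 1. Arrival cannot be guaranteed under Assumption 1, since the obstacle may remain on the waypoint.

## V. Lower Bounds for All Controllers

It suffices to construct random obstacle paths that are independent of the controller's random numbers. By averaging, some fixed path then causes at least the same risk.

### A. Obstacle Design

**(1) Random chase.** Put $\epsilon=\Lambda-1$. The obstacle has a unit heading $\mathbf e$ and a guess $R>0$ of its distance to the multicopter. It starts with $\mathbf e=\mathbf n(0)$ and $R=1$, and flies with $\dot{\mathbf x}=\Lambda\mathbf e$. In the clock $d\sigma=\epsilon\,dt/R$, its state evolves as follows.

- $\ln R$ decreases at unit rate.
- $\mathbf e$ is a Brownian motion on the unit sphere $S$, with generator $\Delta_S/(d-1)$.
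- At unit rate, $(\ln R,\mathbf e)$ jumps to a point $(\ln R',\mathbf e')\in\mathbb R\times S$, drawn with density proportional to
$$\exp\big(-\sqrt a\,(|\ln R'-\ln R|+\|\mathbf e'-\mathbf e\|)\big).$$

If $\sigma$ reaches infinity at a finite time $t$, the obstacle stops there. The multicopter is never observed after time zero.

**(2) Multiscale sweep.** Suppose $\Lambda\ge\Lambda_d:=(84\sqrt d)^3$, and put
$$B=\frac{\Lambda}{4\sqrt d},\qquad A=\Big\lfloor\frac{B}{7\lambda}\Big\rfloor\ge3.$$
Choose $K$ so that $h=2^{-K}$ satisfies $2h\le r<4h$. Shift time and space so that the motion starts at time $-1$ with $\mathbf y(-1)=\mathbf0$.

Let $\mathbf O$ be uniform on $[-3B,3B]^d$. For $1\le k\le K$ and $1\le j\le2^k$, let $\mathbf U_{k,j}$ be uniform on $[-1,1]^d$. All these variables are independent, and $\mathbf U_{k,0}=\mathbf0$. Let $\mathbf N_k$ be the piecewise linear path on $[0,1]$ with
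$$\mathbf N_k(j2^{-k})=\lambda2^{-k}\mathbf U_{k,j},$$
and put $\mathbf N=\sum_k\mathbf N_k$.

The path $\mathbf N$ may be too fast, so it is passed through a rate limiter. Set $\widehat{\mathbf N}(0)=\mathbf0$. At each grid time $s\in h\mathbb Z\cap[0,1)$, let
$$\widehat{\mathbf N}(s+h)=\widehat{\mathbf N}(s)+\operatorname{clip}\big(\mathbf N(s+h)-\widehat{\mathbf N}(s)\big),$$
where each coordinate is clipped to $[-Bh,Bh]$. Interpolate linearly between grid times.

During $[-1,0]$ the obstacle flies straight to $\mathbf O$. During $[0,1]$ it follows
$$\mathbf x(t)=\mathbf O+2Bt\,\mathbf u+\widehat{\mathbf N}(t),$$
where $\mathbf u$ is the first coordinate vector. It then stops. The speeds in the two stages are at most $1+3\sqrt dB$ and $(2+\sqrt d)B$, and both are at most $\Lambda$.

### B. Lyapunov-Like Function and Tracking Property

For the random chase, put
$$\nu=R/\rho,\qquad c=\mathbf e^{\rm T}\mathbf n,\qquad Y=a\big(\nu-1-\ln\nu+\nu(1-c)\big).$$
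Then $Y\ge0$, with equality exactly when both the distance guess and the heading are correct. For a constant $m>0$, define
$$\Psi=\rho^{-(a+m)}e^{-Y}.\tag{6}$$
Let $\mathcal L\Psi$ denote the drift of $\Psi$ in the time $t$, including the compensator of the jumps.

**Lemma 4.** There are constants $m=m_d$ and $a_d\ge d$ such that, if $a\ge a_d$, then
$$\mathcal L\Psi\ge\epsilon\Psi/\rho$$
at every state with $\rho>0$ and for every command $\|\dot{\mathbf y}\|\le1$.

*Proof.* See Appendix D. □

For the sweep, call a grid time $t\in[1/2,1)$ *regular* if its $K$ binary digits contain no run of $2A$ zeros. For such a time write
$$j_k=\lfloor2^kt\rfloor\ge1,\qquad\mathbf U_k^-=\mathbf U_{k,j_k},\qquad\mathbf U_k^+=\mathbf U_{k,j_k+1}.$$

**Lemma 5.** (i) There are at least $2^{K-1}(1-2^{-A})^K$ regular times.

(ii) If $t$ is regular and
$$\Big\|\sum_{k\le i}(\mathbf U_k^+-\mathbf U_k^-)\Big\|_\infty\le A\quad\text{for all }i\le K,\tag{7}$$
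then $\widehat{\mathbf N}(t)=\mathbf N(t)$.

(iii) A random walk from $0$ with independent symmetric steps in $[-2,2]$ stays in $[-A,A]$ for $K$ steps with probability at least $\cos^K(\pi/A)$.

*Proof.* See Appendix E. □

### C. Risk Analysis

**Theorem 2.** Under Assumptions 1–3, the following hold for every controller and every $r\in(0,1)$.

(i) If $a\ge a_d$, the random chase causes a conflict with probability at least $\frac12r^{a+m_d}$.

(ii) If $\Lambda\ge\Lambda_d$, the sweep causes a conflict within two time units with probability at least
$$c(d,\Lambda)\,r^{\,d-1+C_d'\Lambda^{-2/3}},$$
where $c(d,\Lambda)>0$ and $C_d'$ depends only on $d$.

*Proof.* (i) Initially $\Psi=1$. Let $\tau$ be the first time at which $\rho\le r$ or $\Psi\le1/2$. Before $\tau$ we have $r<\rho\le2$, and $Y$ is bounded. Thus $R$ stays in a compact subset of $(0,\infty)$, and the obstacle does not stop before $\tau$. Also $\Psi\le r^{-(a+m)}$ up to and including time $\tau$.

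The path $\mathbf y$ is Lipschitz. It is adapted to the filtration generated by the controller's random numbers and the obstacle's history. Itô's formula and Lemma 4 therefore give
$$\mathbb E\,\Psi(t\wedge\tau)\ge1+\frac\epsilon4\,\mathbb E(t\wedge\tau).$$
The left side is bounded, so $\tau<\infty$ almost surely. Letting $t\to\infty$,
$$1\le\mathbb E\,\Psi(\tau)\le r^{-(a+m)}\Pr\{\rho(\tau)\le r\}+\tfrac12.$$
This proves (i).

(ii) Fix a regular time $t$.

**Step 1. Order in which information arrives.** Put $\mathbf W_k=(\mathbf U_k^-,\mathbf U_k^+)$. Condition on the controller's random numbers and on all $\mathbf U_{k,j}$ outside these pairs.

Let $s_0=-1$ and $s_k=(j_k-1)2^{-k}$ for $k\ge1$. Then $s_1=0$, $s_K=t-h$, and
$$2^{-k}\le t-s_k<2^{1-k}\qquad(k\ge1).$$
So $s_1,\dots,s_K$ are increasing grid times. The pairs $\mathbf W_k,\dots,\mathbf W_K$ do not affect $\mathbf N$ on $[0,s_k]$, and hence do not affect $\mathbf x$ up to time $s_k$. By Assumption 2,
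$$\boldsymbol\eta_k=\mathbf y(s_k)-\mathbf y(s_{k-1})$$
is a function of $\mathbf O,\mathbf W_1,\dots,\mathbf W_{k-1}$. Moreover, $\|\boldsymbol\eta_k\|\le4\cdot2^{-k}$.

**Step 2. Removal of the controller.** Define
$$\widetilde{\mathbf U}_k^\pm=\mathbf U_k^\pm-2^k\boldsymbol\eta_k/\lambda.$$
Both members of a pair are shifted equally, so condition (7) is unchanged. With $\vartheta_k=2^kt-j_k$,
$$\mathbf N(t)-\mathbf y(s_K)=\widetilde{\mathbf N}:=\lambda\sum_k2^{-k}\big((1-\vartheta_k)\widetilde{\mathbf U}_k^-+\vartheta_k\widetilde{\mathbf U}_k^+\big).$$
Also $\|\mathbf y(t)-\mathbf y(s_K)\|\le h\le r/2$. By Lemma 5(ii), there is a conflict at time $t$ if (7) holds and
$$\|\mathbf O+2Bt\,\mathbf u+\widetilde{\mathbf N}\|\le r/2.\tag{8}$$

Given $\mathbf O,\mathbf W_1,\dots,\mathbf W_{k-1}$, the $k$th shifted pair is uniform on a translate of $[-1,1]^{2d}$. This translate contains the cube $\mathcal C=[-1+4/\lambda,\,1-4/\lambda]^{2d}$. Hence the joint law of $\mathbf O$ and the shifted pairs is at least $(1-4/\lambda)^{2dK}$ times the uniform law on $[-3B,3B]^d\times\mathcal C^K$. The latter law does not involve the controller.

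**Step 3. Probability at one time.** Under this uniform law, (7) has probability at least $\cos^{dK}(\pi/A)$, by Lemma 5(iii) applied to each coordinate. Given the shifted pairs, (8) asks $\mathbf O$ to lie in a ball of radius $r/2$. That ball lies inside $[-3B,3B]^d$, because $\|\widetilde{\mathbf N}\|_\infty\le\lambda$ and $\lambda+1\le B$. Therefore
$$\Pr\{\rho(t)\le r\}\ge c_1(d,\Lambda)\,r^d\,(1-4/\lambda)^{2dK}\cos^{dK}(\pi/A)$$
with $c_1(d,\Lambda)>0$.

**Step 4. Summation over times.** On $[0,1]$ the first coordinate of $\mathbf z$ decreases at rate at least $B-1\ge1$. Since $2r<8h$, at most nine grid times can have $\rho\le r$. Put
$$\theta=(1-2^{-A})(1-4/\lambda)^{2d}\cos^d(\pi/A).$$
Summing over the regular times gives
$$\Pr\{\text{conflict}\}\ge\tfrac19c_1\,2^{K-1}r^d\theta^K\ge\tfrac19c_1\,r^{d-1}(r/4)^{\log_2(1/\theta)}.$$
Finally, $A\ge\Lambda^{1/3}/(56\sqrt d)$, so
$$\log_2(1/\theta)=O_d(1/\lambda+1/A^2)=O_d(\Lambda^{-2/3}).\qquad\square$$

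**Remark 3.** The power $2/3$ comes from the same balance in Theorems 1 and 2. Velocity fluctuations of size $\lambda$ at each scale limit the multicopter's gain to order $1/\lambda$ per scale. Keeping their sum within the speed limit costs the obstacle order $\lambda^2/\Lambda^2$ per scale. The two are equal at $\lambda=\Lambda^{2/3}$.

The main result follows by combining the two theorems.

**Theorem 3.** For each $d\ge2$ there is a constant $C_d$ with the following property. Under Assumptions 1–3, for every $\Lambda>1$,
$$\max\Big\{(d-1)\frac{\Lambda+1}{\Lambda-1},\ d-1+2^{-26}\Lambda^{-2/3}\Big\}\le\alpha\le(d-1)\frac{\Lambda+1}{\Lambda-1}+C_d\Lambda^{-2/3}.$$
Both $Q(r)$ and $q(r)$ equal $r^{\alpha+o(1)}$ as $r\to0$. For every $r\in(0,1)$, no controller has a worst-case conflict probability below $r^\alpha$.

*Proof.* Insert the bounds of Theorem 1 into Proposition 1(ii), sum the geometric series, and let $\delta\to0$. This gives the lower bound on $\alpha$.

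As $\Lambda$ increases, $a$ decreases continuously from $\infty$ to $d-1<a_d$. So Theorem 2(i) and the monotonicity of $\alpha$ give $\alpha\le\max\{a,a_d\}+m_d$ for all $\Lambda>1$. This proves the upper bound for $\Lambda\le\Lambda_d$, provided $C_d\ge(a_d+m_d)\Lambda_d^{2/3}$. For $\Lambda\ge\Lambda_d$, use Theorem 2(ii) and $d-1\le a$.

The claims about $Q$ are now Proposition 1(i). The function $q$ is nondecreasing, and $q(s)=O(s)$ by Theorem 1(ii). With $L=\lceil\alpha\log_2(1/r)\rceil$, Proposition 1 gives
$$r^\alpha\le Q(r)\le Lq(r)+O(r^{\alpha+1}).$$
Together with $q\le Q$, this shows that $q$ also has exponent $\alpha$. □

For $\Lambda\ge2$ we have $a-(d-1)\le4(d-1)/\Lambda$. Theorem 3 then gives $\alpha=d-1+\Theta_d(\Lambda^{-2/3})$.

## VI. Conclusions

For one exactly measured obstacle that does not react to the multicopter, the speed condition of [1] can be dropped at the price of a risk that is a power of $(r_{\rm s}+r_{\rm o})/r_{\rm a}$. No controller removes this risk. In the plane, the best power is $(v_{\rm o}+v_{\rm m})/(v_{\rm o}-v_{\rm m})$ up to an absolute additive constant. For $v_{\rm o}\ge2v_{\rm m}$ it exceeds one by an amount of order $(v_{\rm m}/v_{\rm o})^{2/3}$.

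The results are analytical, and no flight tests are reported. The exact exponent, the effect of measurement noise and delay, and the case of several obstacles are left open.

## VII. Appendix

### A. Proof of Proposition 1

(i) Use a controller designed for the radius $r_1$ until $\rho$ first equals $r_1$. Then switch to a controller designed for $r_2$, with fresh random numbers. Translate and rotate it to the current state, and scale its space and time by $r_1$. This scaling preserves both speed limits.

Conditional on the first controller's random numbers, the switching time and the remaining obstacle path are fixed. Hence
$$Q(r_1r_2)\le Q(r_1)Q(r_2).$$
So $F(s)=-\ln Q(e^{-s})$ is nonnegative, nondecreasing and superadditive. By Fekete's lemma, $F(s)/s$ converges to its supremum $\alpha$. This also gives $Q(r)\ge r^\alpha$. Increasing $\Lambda$ enlarges the set of obstacle paths, so $\alpha$ cannot increase.

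(ii) The first inequality is immediate. For the second, play successive encounters with independent random numbers, the $j$th scaled by $2^j$. It starts when $\rho$ first equals $2^j$, and its relative conflict radius is $2^{-j}r$. Choose nearly optimal controllers with summable errors and apply the union bound. □

### B. Proof of Lemma 2

Regard $t$ as uniform on $[0,1)$, and let $\mathbb E_k$ denote conditional expectation given $I_k(t)$. The chord slopes $\mathbf V_k$ on $I_k(t)$ form a martingale bounded by $\Lambda$. Its increments $\mathbf D_k=\mathbf V_{k+1}-\mathbf V_k$ satisfy
$$\mathbb E_j\sum_{k\ge j}\|\mathbf D_k\|^2\le\Lambda^2.$$

On a dyadic interval of level $k+i$, the norm $\|\mathbf D_{k+i}\|$ is constant. On that interval, the polygonal interpolants of $\mathbf x$ at levels $k+i$ and $k+i+1$ differ by at most $2^{-k-i-1}\|\mathbf D_{k+i}\|$. Also $\|\mathbf D_{k+i}\|^2\le2^i\,\mathbb E_k\|\mathbf D_{k+i}\|^2$. Summing over $i$,
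$$\beta_k\le\tfrac12\sum_{i\ge0}2^{-i/2}\big(\mathbb E_k\|\mathbf D_{k+i}\|^2\big)^{1/2}.$$
The Cauchy–Schwarz inequality now yields
$$\mathbb E_j\sum_{k\ge j}\beta_k^2\le\tfrac14(2+\sqrt2)^2\Lambda^2\le3\Lambda^2.$$
Each $\beta_k$ is determined by $I_k(t)$. Repeated conditioning gives
$$\mathbb E\Big(\sum_k\beta_k^2\Big)^p\le p!\sum_{k_1\le\dots\le k_p}\mathbb E\big(\beta_{k_1}^2\cdots\beta_{k_p}^2\big)\le p!\,(3\Lambda^2)^p.$$
Summing the exponential series completes the proof. □

### C. Proof of Lemma 3

Let $\mathbf V$ be the chord slope on $I=I_k(t)$, and put $V=\|\mathbf V\|$. Since $t$ is in the right half of $I$, we have $[s-3\ell/8,\,t]\subset I$. From
$$\mathbf z(s)=\mathbf z(t)-(\mathbf y(t)-\mathbf y(s))+(\mathbf x(t)-\mathbf x(s))$$
we obtain
$$\|\mathbf z(s)-(t-s)\mathbf V\|\le2r+\ell/8+2\lambda\ell\le5\lambda\ell.\tag{9}$$
All quantities below are evaluated at time $s$.

**Case 1: $V\le512\lambda$.** Then $\rho\le69\lambda\ell$ by (9), and Property (i) suffices.

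**Case 2: $V>512\lambda$.** By (9), $V\ell/32\le\rho\le V\ell/4$. Thus every active $j$ satisfies
$$V\ell/128\le2^{-j}\le V\ell/4.$$
Since $\|\mathbf x(s)-\mathbf x(s-3\ell/8)\|\ge3V\ell/8-2\lambda\ell\ge2^{-j}$, the time $\tau_j$ exists and is at most $3\ell/8$. Consequently,
$$\|2^{-j}\mathbf e_j-\tau_j\mathbf V\|\le2\lambda\ell\le2^{-j-1},\tag{10}$$
which implies $\tau_j\ge\ell/256$.

For nonzero vectors $\mathbf f$ and $\mathbf f'$, the corresponding unit vectors differ by at most $2\|\mathbf f-\mathbf f'\|/\|\mathbf f\|$. Applying this to (9) and (10),
$$\|\mathbf n-\mathbf e_j\|\le\frac{10\lambda\ell}{\rho}+4\lambda\ell\,2^j\le14\lambda\ell\,2^j\le w_j.$$
Finally, $\rho w_j\le2^{14}\lambda\ell$. Property (ii) gives $\operatorname{div}\mathbf b\ge1/(9\cdot2^{14}\lambda\ell)\ge2^{-18}/(\lambda\ell)$. □

### D. Proof of Lemma 4

**Step 1. Continuous part of the drift.** Put $\Gamma=m+2a(1-\nu)$. Differentiating (6),
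$$\rho\nabla_{\mathbf z}\ln\Psi=a\nu(\mathbf e-2c\,\mathbf n)-\Gamma\mathbf n.$$
Write the norm of this vector as
$$\sqrt{a^2\nu^2+2a\nu\Gamma c+\Gamma^2}=a\nu+\Gamma c+\mathcal E,$$
which defines $\mathcal E$. There are three continuous contributions to $\rho\,\mathcal L\Psi/\Psi$.

- The relative motion $\dot{\mathbf z}=\dot{\mathbf y}-\Lambda\mathbf e$ contributes at least
$$-a\nu-\Gamma c-\mathcal E+\Lambda a\nu(2c^2-1)+\Lambda\Gamma c.$$
- On the sphere, $\|\nabla_Sc\|^2=1-c^2$ and $\Delta_Sc=-(d-1)c$. Also $\epsilon a=(d-1)(\Lambda+1)$. So the heading diffusion contributes
$$(\Lambda+1)a\nu(1-c^2)-\epsilon ac.$$
- The decrease $\dot R=-\epsilon$ contributes $\epsilon a(2-c-1/\nu)$.

These three expressions add up to
$$\epsilon\Big(mc+a\nu(1-c)^2-\frac{a(\nu-1)^2}{\nu}\Big)-\mathcal E.\tag{11}$$

The squared norm above equals $(a\nu+\Gamma c)^2+\Gamma^2(1-c^2)$. If $|\Gamma|\le a\nu/2$, this gives $\mathcal E\le2\Gamma^2(1-c)/(a\nu)$. Otherwise, concavity of the square root gives $\mathcal E\le\Gamma^2/(2a\nu)\le2\Gamma^4/(a\nu)^3$. Since $1/\epsilon\le a/2$, in both cases
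$$\frac{\mathcal E}\epsilon\le\frac{\Gamma^2(1-c)}\nu+\frac{\Gamma^4}{a^2\nu^3}.\tag{12}$$

**Step 2. Jump part of the drift.** Put
$$X=\sqrt a\,\big(|\ln\nu|+\|\mathbf e-\mathbf n\|\big).$$
Consider the states after a jump that satisfy $|\ln(R'/\rho)|\le a^{-1/2}$ and $\|\mathbf e'-\mathbf n\|\le a^{-1/2}$. On this set $Y\le3$, and the unnormalized jump density is at least $e^{-X-2}$.

Since $a\ge1$, the measure of this set and the normalizing constant of the density both have order $a^{-d/2}$, with constants depending only on $d$. Hence the mean of $\Psi$ after a jump is at least
$$\kappa e^{-X}\rho^{-(a+m)}=\kappa e^{Y-X}\Psi,$$
where $\kappa\in(0,1)$ depends only on $d$. Jumps occur at rate $\epsilon/R$. Their contribution to $\rho\,\mathcal L\Psi/\Psi$ is therefore at least
$$\frac\epsilon\nu\big(\kappa e^{Y-X}-1\big).\tag{13}$$

**Step 3. Choice of constants.** Define
$$m=1+\sup_{X\ge0}\big(21(1+X)^4e^X-\kappa e^{3X/2-25}\big),\qquad a_d=\max\{33^2,\,m^2,\,d\}.$$
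Both are finite and depend only on $d$. Let $a\ge a_d$ and $M=e^{X/\sqrt a}\le e^{X/33}$. Then
$$\nu^{\pm1}\le M,\qquad1-c\le\frac{X^2}{2a},\qquad|\nu-1|\le\frac{MX}{\sqrt a},\qquad|\Gamma|\le2\sqrt a\,M(1+X).$$
Together with (12), these bounds imply
$$m(1-c)+\frac{a(\nu-1)^2}\nu+\frac{\mathcal E}\epsilon+\frac1\nu\le21M^7(1+X)^4\le21(1+X)^4e^X.\tag{14}$$

It remains to bound $Y$ from below. With $s=\ln\nu$ and $g=X/\sqrt a$,
$$Y/a=e^s-1-s+\tfrac12e^s\|\mathbf e-\mathbf n\|^2.$$
If $|s|\le1$, this is at least $(s^2+\|\mathbf e-\mathbf n\|^2)/(2e)\ge g^2/11$. If $|s|\ge1$, then $g\le3|s|$, and it is at least $|s|/e\ge g/11$. Therefore
$$Y\ge\tfrac1{11}\min\{X^2,\sqrt a\,X\}\ge3X-25,$$
and so $e^{Y-X}/\nu\ge e^{3X/2-25}$. Combining this with (11), (13) and (14),
$$\frac{\rho\,\mathcal L\Psi}{\epsilon\Psi}\ge m-21(1+X)^4e^X+\kappa e^{3X/2-25}\ge1.\qquad\square$$

### E. Proof of Lemma 5

(i) The first digit is $1$. Split the other $K-1$ digits into blocks of length $A$ and a shorter remainder. If no complete block is zero, the time is regular. This holds for a fraction at least $(1-2^{-A})^K$ of the digit strings.

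(ii) We first show that
$$\|\mathbf N(t)-\mathbf N(s)\|_\infty\le B(t-s)\quad\text{for every grid time }s\in[0,t].\tag{15}$$
Let $s<t$, put $j_0=0$, and let $i<K$ be the largest index with $s\ge j_i2^{-i}$. Put $i'=i+1+2A$. Then
$$t-s\ge h+\big(t-j_{i+1}2^{-i-1}\big)\ge2^{-i'}.$$
For the last step, either $i'>K$, or one of the digits of $t$ in positions $i+2,\dots,i'$ equals $1$.

Now split the levels into three groups.

- For $k\le i$, the path $\mathbf N_k$ is affine on $[s,t]$. By (7), these levels together contribute at most $\lambda A(t-s)$.
- Each level with $i<k\le i'$ contributes at most $2\lambda(t-s)$.
- The levels $k>i'$ together contribute at most $2\lambda2^{-i'}\le2\lambda(t-s)$.

The total is at most $\lambda(5A+4)(t-s)\le B(t-s)$, which proves (15).

Next fix one coordinate. We show by induction over grid times $s\le t$ that
$$|\widehat N(s)-N(t)|\le B(t-s).$$
For $s=0$, and after any step without clipping, this is (15). If an upward step is clipped, then $\widehat N(s+h)=\widehat N(s)+Bh\le N(s+h)$. The upper bound at $s+h$ follows from (15), and the lower bound follows from the induction hypothesis. A downward step is symmetric. Taking $s=t$ gives $\widehat N(t)=N(t)$.

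(iii) Put $\omega=\pi/(2A)$. Let $f(s)=\cos\omega s$ for $|s|\le A$, and $f(s)=0$ otherwise. Since $\cos\omega s\le0$ for $A\le|s|\le A+2$, a symmetric step $\zeta\in[-2,2]$ from a point $|s|\le A$ satisfies
$$\mathbb Ef(s+\zeta)\ge\mathbb E\cos\omega(s+\zeta)=f(s)\,\mathbb E\cos\omega\zeta\ge f(s)\cos(\pi/A).$$
Iterate this for the walk killed on leaving $[-A,A]$, and use $f(0)=1$ and $f\le1$. □

## References

[1] Q. Quan, R. Fu and K.-Y. Cai, "Practical control for multicopters to avoid non-cooperative moving obstacles," arXiv:2101.02889, 2021.

[2] Q. Quan, R. Fu and K.-Y. Cai, "How far two UAVs should be subject to communication uncertainties," arXiv:2110.09391, 2021.

[3] R. Fu, Q. Quan, M. Li and K.-Y. Cai, "Practical distributed control for cooperative multicopters in structured free flight concepts," arXiv:2111.11049, 2021.

[4] A. S. Matveev, M. C. Hoy and A. V. Savkin, "Reactive kinematic navigation among moving and deforming obstacles with global proofs," arXiv:1403.4929, 2014.

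[5] S. Mitsch, K. Ghorbal, D. Vogelbacher and A. Platzer, "Formal verification of obstacle avoidance and navigation of ground robots," arXiv:1605.00604, 2016.

[6] R. Isaacs, *Differential Games*, Wiley, 1965.

[7] S. Gal, "Search games with mobile and immobile hider," *SIAM J. Control Optim.*, vol. 17, 1979.

[8] Y. Babichenko, Y. Peres, R. Peretz, P. Sousi and P. Winkler, "Hunter, Cauchy rabbit, and optimal Kakeya sets," arXiv:1207.6389, 2012.

[9] V. Isler, S. Kannan and S. Khanna, "Randomized pursuit-evasion with local visibility," *SIAM J. Discrete Math.*, vol. 20, 2006.

[10] G. Oshanin, O. Vasilyev, P. L. Krapivsky and J. Klafter, "Survival of an evasive prey," arXiv:0909.1445, 2009.

[11] D. Maity, A. Von Moll, D. Shishika and M. Dorothy, "Optimal evasion from a sensing-limited pursuer," arXiv:2401.12848, 2024.

[12] I. Benjamini, R. Pemantle and Y. Peres, "Unpredictable paths and percolation," *Ann. Probab.*, vol. 26, 1998.

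[13] O. Häggström and E. Mossel, "Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions," *Ann. Probab.*, vol. 26, 1998.

[14] C. Hoffman, "Unpredictable nearest neighbor processes," *Ann. Probab.*, vol. 26, 1998.

[15] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[16] W. S. Kendall, "Brownian couplings, convexity, and shy-ness," arXiv:0809.4682, 2008.

[17] J. R. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, vol. 95, 1985.

[18] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Invent. Math.*, vol. 102, 1990.

[19] F. John and L. Nirenberg, "On functions of bounded mean oscillation," *Comm. Pure Appl. Math.*, vol. 14, 1961.
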